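# The sharp consistency threshold of the extended Bayesian information criterion under exact collinearity

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When covariates obey exact linear relations, the mean of a regression may be reproduced by larger models that omit true covariates. The identifiability condition of Chen & Chen (2008) permits such aliases, and we determine their effect on the extended Bayesian information criterion. We consider Gaussian linear models with $P=n^{\kappa+o(1)}$ covariates and an identifiable true model of size $K_0\geq1$. Candidate models have size at most a fixed $K>K_0$, and each either reproduces the mean or is well separated from it. If replacing true covariates always takes at least $\rho>1$ times as many false ones, the criterion is consistent for
$$\gamma>\max\{1,\rho/(2\rho-2)\}-1/(2\kappa),$$
and this bound is sharp for every attainable $\rho$. The usual threshold therefore survives when $\rho\geq2$, whereas the worst-case threshold is $(K_0+1)/2-1/(2\kappa)$. Between the two, the criterion can miss every true covariate. The main tool is a finite-sample inequality for arbitrary designs: a minimally dependent set of $r$ columns explains at most about $r\log P$ units of Gaussian noise, half of what $r$ linearly independent columns can explain.

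*Some key words:* Aliasing; Consistency; Lefschetz property; Spurious correlation; Variable selection.

## 1. INTRODUCTION

Large collections of covariates are often built from a smaller set of measurements by taking totals, differences and contrasts. They then contain many exact linear relations. A mean that has a unique sparsest representation may have a great many representations that are only slightly longer. These fit the signal as well as the true model does, and the best of them fits the noise better. How large a penalty is needed to reject them all?

The question arises from the work of Chen & Chen (2008). They designed their extended Bayesian information criterion, BIC$_\gamma$, to tolerate complete collinearity, and their identifiability condition restricts only models no larger than the true one. They state that BIC$_\gamma$ is consistent under this condition when $\gamma>1-1/(2\kappa)$. Their proof, however, applies the condition to every candidate that omits a true covariate, including larger ones. It is valid under that stronger assumption, which excludes the representations just described.

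Luo & Chen (2013) adopt the stronger assumption explicitly and let the true model grow. Kim et al. (2012) and Gao & Aragam (2025) use eigenvalue conditions that likewise exclude these representations. Shen et al. (2013) and Guo et al. (2020) show that larger models need not be separated if the true size is known. Zhang et al. (2026) admit an unseparated wrong model when its excess penalty dominates a term obtained by counting or coding models. We shall see that counting gives the wrong constant here.

We find the sharp threshold for $\gamma$ when the errors are Gaussian, model sizes are bounded and the competing representations are exact. It depends on the rate at which false covariates can be exchanged for true ones. One consequence is that the theorem of Chen & Chen (2008) is false as printed. With two true covariates and $\kappa>1$, even BIC$_1$ can have a false discovery rate tending to one.

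The upper bound comes from an inequality for the noise explained by dependent columns, which appears to be new. Its proof bounds a probability by the dimension of a space of polynomials, a device related to the coherent states of Berezin (1972) and the tensor powers of Barvinok (2002). The factor of one half is then supplied by an algebraic theorem of Stanley (1980) and Watanabe (1987).

## 2. THE NOISE EXPLAINED BY DEPENDENT COVARIATES

Let $y=\mu+e$, where $\mu=X\beta$, $e\sim N(0,\sigma^2I_n)$, and $X$ has columns $x_1,\ldots,x_P$. For $s\subset\{1,\ldots,P\}$, write $\nu(s)$ for its size and $H(s)$ for the orthogonal projection onto the span of its columns. Put
$$\mathrm{RSS}(s)=\|y-H(s)y\|^2,\qquad \Delta_n(s)=\|\mu-H(s)\mu\|^2.$$

Call $a\in s$ *redundant* in $s$ if $x_a$ lies in the span of the other columns of $s$. Let $r(s)$ be the number of redundant members. In a minimally dependent set, every member is redundant.

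**THEOREM 1.** *For every $n\times P$ matrix $X$ and every $b>0$,*
$$\mathrm{pr}\big[\,\|H(s)e\|^2>\sigma^2\{2\nu(s)-r(s)\}\,b\ \text{ for some }s\,\big]\leq P\exp(-b).$$

All proofs not given in the text are in the Appendix. Take $b$ slightly above $\log P$. An ordinary covariate is then allowed $2\sigma^2\log P$, the amount attained by independent covariates (Fan et al., 2018). A single linear relation halves the allowance of every covariate that takes part in it.

An informal explanation is available when the columns are differences of orthogonal vectors, and so correspond to the edges of a graph. Minimally dependent sets are cycles, and each vertex of a cycle is shared by two edges. For this reason $P$ edges form only $O(P^{r/2})$ cycles of length $r$ (Alon, 1981). A general design can have of order $P^{r-1}$ minimally dependent sets of size $r$ with distinct spans. Theorem 1 says that, to first order, they fit noise no better than cycles do.

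Let the true model $s_0$ be a smallest set with $\Delta_n(s_0)=0$, and let $K_0=\nu(s_0)$. An *alias* is a set $t\neq s_0$ that is minimal, under inclusion, subject to $\Delta_n(t)=0$. It has *type* $(p,q)$ if $\nu(t\setminus s_0)=p$ and $\nu(s_0\setminus t)=q$. Thus it replaces $q$ true covariates by $p$ false ones.

**LEMMA 1.** *For every $b>0$, the following holds with probability at least $1-2^{K_0}P\exp(-b)$. Whenever $t$ is $s_0$ or an alias, and $s\supset t$,*
$$\mathrm{RSS}(s_0)-\mathrm{RSS}(s)\leq\sigma^2\{\nu(t\setminus s_0)+2\nu(s\setminus t)\}\,b. \tag{1}$$

To compare (1) with counting, take linearly independent vectors $u_1,\ldots,u_p,w$ with $\sum_i u_i=\mu$. Include the columns $u_i+aw$ for all integers $|a|\leq P/(3p)$. Every choice with $a_1+\cdots+a_p=0$ reproduces $\mu$, and these choices span of order $P^{p-1}$ different subspaces. The Bonferroni inequality therefore yields only $2(p-1)\sigma^2\log P$, even after models with the same span are merged. Lemma 1 yields $p\sigma^2\log P$.

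## 3. CONSISTENCY OF THE EXTENDED BIC

From now on $\sigma$, $K_0$ and $K\geq K_0$ are fixed, and $\log P/\log n\to\kappa\in(0,\infty)$. With unknown variance, the criterion is
$$\mathrm{BIC}_\gamma(s)=n\log\mathrm{RSS}(s)+\nu(s)\log n+2\gamma\log\binom{P}{\nu(s)}.$$
We allow any $\gamma\geq0$. A criterion is *consistent* if, with probability tending to one, $s_0$ is its unique minimizer among models of size at most $K$. The first condition below is that of Chen & Chen (2008).

*Condition* 1: *Asymptotic identifiability.*
$$\min\{\Delta_n(s):s\neq s_0,\ \nu(s)\leq K_0\}/\log n\to\infty.$$

*Condition* 2: *Aliasing is exact.*
$$\min\{\Delta_n(s):\Delta_n(s)>0,\ \nu(s)\leq K\}/\log n\to\infty.$$

Condition 2 allows any number of aliases. For any sequence of designs, it holds once the mean is multiplied by a large enough factor.

It also holds, with fixed true coefficients, for covariates derived from well-conditioned measurements. Suppose that each column is a combination of at most $B$ base vectors, with integer coefficients bounded by a constant $B$. Suppose also that every set of at most $B(K+K_0)$ base vectors has a Gram matrix with eigenvalues at least $\delta n$, where $\delta>0$. Let $d(s)$ be the squared distance from $\mu$ to the span of $s$, computed from the coefficients on the base vectors. Then $\Delta_n(s)\geq\delta n\,d(s)$, and $\Delta_n(s)=0$ if $d(s)=0$. Only finitely many values of $d(s)$ are possible, so there is a constant $\delta'>0$ such that
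$$\Delta_n(s)=0\quad\text{or}\quad\Delta_n(s)\geq\delta' n. \tag{2}$$

Define the *exchange rate* $\rho_n$ as the least value of $p/q$ over aliases of size at most $K$, with $\rho_n=\infty$ if there are none. Under Condition 1, for large $n$, every alias has $1\leq q\leq K_0$ and $p>q$. Hence $\rho_n\geq(K_0+1)/K_0$ when $K_0\geq1$. For $\rho>1$, put
$$c(\rho)=\max\Big\{1,\frac{\rho}{2(\rho-1)}\Big\},\qquad c(\infty)=1.$$

**THEOREM 2.** *Suppose that Conditions 1 and 2 hold and that $\rho_n\geq\rho>1$ for all large $n$. If $\gamma>c(\rho)-1/(2\kappa)$, then* BIC$_\gamma$ *is consistent.*

In particular, the threshold $1-1/(2\kappa)$ remains valid if replacing $q$ true covariates always takes at least $2q$ false ones. No eigenvalue condition is needed, and the number of possible replacements is irrelevant.

## 4. LEAST FAVOURABLE DESIGNS

### 4·1. *The covariate structure*

Fix a type $(p,q)$ with $1\leq q\leq K_0$ and $q<p\leq K-K_0+q$. These are all the types that a candidate alias can have under Condition 1.

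As base vectors we use elements of $\{-1,1\}^n$ whose pairwise inner products are at most $n^{2/3}$ in absolute value. By Hoeffding's inequality, random signs provide any polynomial number of them for large $n$. Any bounded number of them have Gram matrix $n\{I+o(1)\}$, uniformly.

The true covariates are base vectors $v_1,\ldots,v_{K_0}$. Set
$$\mu=v_1+\cdots+v_{K_0},\qquad u=v_1+\cdots+v_q.$$
Let $h=\lfloor\{P/(2p)\}^{1/2}\rfloor$, and take further base vectors $w_{i,a}$ for $i=0,\ldots,p-1$ and $a=1,\ldots,h$. The index $i$ is read modulo $p$. With $\lambda_0=-1$ and $\lambda_1=\cdots=\lambda_{p-1}=p-1$, include the $ph^2$ columns
$$x_{i,a,a'}=u+\lambda_iw_{i,a}-\lambda_{i+1}w_{i+1,a'}. \tag{3}$$
These are the edges of a graph whose $p$ layers of vertices are arranged in a ring. The remaining columns, at least $P/3$ in number, are further base vectors $z_l$.

All entries of this design are bounded integers, and all true coefficients equal one.

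### 4·2. *Sharpness of the threshold*

**THEOREM 3.** *The design of §4·1 satisfies Conditions 1 and 2, and $\rho_n=p/q$ for large $n$.*

(i) *If $\gamma<c(p/q)-1/(2\kappa)$, the probability that* BIC$_\gamma$ *selects $s_0$ tends to zero.*

(ii) *If also $\gamma>1-1/(2\kappa)$, then with probability tending to one the selected model contains an alias and none of $v_1,\ldots,v_q$.*

Taking $(p,q)=(K_0+1,K_0)$ in Theorems 2 and 3 gives the worst case.

**COROLLARY 1.** *Let $1\leq K_0<K$. Under Conditions 1 and 2,* BIC$_\gamma$ *is consistent if*
$$\gamma>\frac{K_0+1}{2}-\frac1{2\kappa}.$$
*If the reverse strict inequality holds, it is inconsistent for some design satisfying both conditions.*

For example, let $K_0=2$, $K=3$ and $\kappa>1$. On the design of type $(3,2)$, the positive selection rate of BIC$_1$ tends to zero and its false discovery rate tends to one.

Since $K_0$ is unknown, one may prefer a penalty that adapts to it. The least such penalty is quadratic in the model size.

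**COROLLARY 2.** *Consider the criterion $n\log\mathrm{RSS}(s)+f_{\nu(s)}\log P$, where $f_0,\ldots,f_K$ are constants. If $f_j-f_{j-1}>\max(j,2)$ for $j=1,\ldots,K$, it is consistent under Conditions 1 and 2 for every $K_0\leq K$. If $f_j-f_{j-1}<\max(j,2)$ for some $j$, it is inconsistent for some design that satisfies both conditions and has $K_0=j-1$.*

## 5. FURTHER DISCUSSION

The factor of one half in Corollary 1 depends on the relations being exact. If they may fail by an amount comparable to the fitted noise, the discrepancy can itself fit noise, and counting becomes sharp.

**PROPOSITION 1.** *Let $1\leq K_0<K$. Under Condition 1 alone,* BIC$_\gamma$ *is consistent if $\gamma>K_0+1-1/(2\kappa)$. If the reverse strict inequality holds, it is inconsistent for some design satisfying Condition 1.*

The worst-case penalty per covariate is thus $2\log P$ when all models omitting a true covariate are well separated. It is $(K_0+1)\log P$ when exact aliases are allowed, and $2(K_0+1)\log P$ when approximate ones are allowed as well.

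Theorem 1 also has a geometric reading. Take $P$ distinct points in a Euclidean space, let $e$ be standard Gaussian, and apply the theorem after appending a coordinate equal to one to each point. With probability at least $1-\exp(-x)$, every unit vector $v$ parallel to a line through three of the points satisfies $(v^{\mathrm T}e)^2\leq3(\log P+x)$. For lines through two points the leading constant is 4, as the regular simplex shows. The closest results known to us are the quantitative Sylvester–Gallai theorems of Barak et al. (2013) and Dvir et al. (2014). They bound the dimension of a configuration with many collinear triples, rather than the Gaussian width of its directions.

Theorem 1 and Lemma 1 place no restriction on $n$, $P$ or model size, but their proofs use normality. We have not treated other error distributions, growing $K$, or values of $\gamma$ exactly at a threshold. The thresholds describe the worst case, and a particular design may need a smaller penalty.

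## APPENDIX

### *Proofs*

We identify $x\in\mathbb R^n$ with the linear form $\zeta\mapsto x^{\mathrm T}\zeta$ on $\mathbb C^n$, and write $\omega(s)=\nu(s)-r(s)/2$.

**LEMMA A1.** *Let $M\geq1$ be an integer. Every homogeneous polynomial in the forms $x_a$ $(a\in s)$ of degree greater than $\omega(s)(M-1)$ belongs to the ideal generated by the powers $x_a^M$ $(a\in s)$.*

*Proof.* We first show that every homogeneous polynomial in indeterminates $Y_1,\ldots,Y_r$ of degree $k>r(M-1)/2$ belongs to the ideal
$$(Y_1^M,\ldots,Y_r^M,\ Y_1+\cdots+Y_r). \tag{A1}$$
This is part of the Lefschetz property established by Stanley (1980) and Watanabe (1987). We include the standard commutator proof; see also Proctor (1982).

Let $\mathcal A_k$ be the part of degree $k$ of $\mathbb C[Y_1,\ldots,Y_r]/(Y_1^M,\ldots,Y_r^M)$. Let $L$ be multiplication by $\sum_iY_i$. Let $D=\sum_iD_i$, where $D_i$ replaces the factor $Y_i^j$ of a monomial by $j(M-j)Y_i^{j-1}$. Declare the monomials orthogonal, with
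$$\|Y^\alpha\|^2=\prod_i\prod_{j=1}^{\alpha_i}j(M-j)\qquad(0\leq\alpha_i<M).$$
Then $D$ is the adjoint of $L$. Since $j(M-j)-(j+1)(M-j-1)=2j-(M-1)$, the operator $LD-DL$ acts on $\mathcal A_k$ as the scalar $2k-r(M-1)$.

If $f\in\mathcal A_k$ is orthogonal to $L\mathcal A_{k-1}$, then $Df=0$, and therefore
$$-\|Lf\|^2=\{2k-r(M-1)\}\|f\|^2.$$
For $k>r(M-1)/2$ this forces $f=0$. Hence $\mathcal A_k=L\mathcal A_{k-1}$, which proves the assertion about (A1).

Now let $t$ be the set of redundant members of $s$. Every linear relation among the columns of $s$ is supported in $t$, and each member of $t$ occurs in some relation. A generic combination of relations gives $\sum_{a\in t}c_ax_a=0$ with all $c_a\neq0$. Substitute $Y_a=c_ax_a$ in (A1). A monomial in the forms $x_a$ $(a\in s)$ that lies outside the ideal of the lemma must then have total degree at most $r(s)(M-1)/2$ in the redundant forms. It has degree at most $M-1$ in each other form, so its degree is at most $\omega(s)(M-1)$. □

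*Proof of Theorem* 1. Take $\sigma=1$. We may assume $n\geq2$, by appending a zero row to $X$ and a coordinate to $e$. Let $g=(e+\mathrm ie')/\sqrt2$, where $e'$ is an independent copy of $e$. Then $\xi=g/\|g\|$ is uniform on the unit sphere of $\mathbb C^n$ and independent of $\|g\|$. We show that, for every $\theta>0$,
$$\mathrm{pr}\{\|H(s)\xi\|^2>\omega(s)\theta\text{ for some }s\}\leq P\,\mathrm{pr}(|\xi_1|^2>\theta). \tag{A2}$$
If $\theta\geq1$, the event on the left is empty, because $\omega(s)\geq1$ whenever $H(s)\neq0$. So let $\theta<1$, in which case the right side is $P(1-\theta)^{n-1}$.

Let $\mathcal P_N$ be the space of homogeneous polynomials of degree $N$ on $\mathbb C^n$. Its dimension is $d_N=\binom{N+n-1}{n-1}$. Give it the inner product $E\{f_1(g)\overline{f_2(g)}\}$. In any orthonormal coordinates, the monomials $\zeta^\alpha/\sqrt{\alpha!}$ form an orthonormal basis.

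The polynomial $\phi_\xi(\zeta)=(\xi^{\mathrm T}\zeta)^N/\sqrt{N!}$ has coefficients $(N!/\alpha!)^{1/2}\xi^\alpha$ in this basis. Their squared moduli are the multinomial probabilities for $N$ trials with cell probabilities $|\xi_i|^2$. The vector of cell probabilities is uniform on the simplex, and the phases of the $\xi_i$ are independent and uniform. It follows that distinct coefficients are orthogonal as random variables and that each has mean squared modulus $1/d_N$. Thus, for any subspace $J\subset\mathcal P_N$ with orthogonal projection $\Pi_J$,
$$E\|\Pi_J\phi_\xi\|^2=\dim(J)/d_N. \tag{A3}$$

Put $M=\lceil\theta N\rceil$ and $J_N=\sum_{a=1}^Px_a^M\,\mathcal P_{N-M}$. As $N\to\infty$ with $n$ and $X$ fixed,
$$\dim(J_N)/d_N\leq P\,d_{N-M}/d_N\to P(1-\theta)^{n-1}. \tag{A4}$$

Fix a value of $\xi$ for which $\pi=\|H(s)\xi\|^2>\omega(s)\theta$ for some $s$. Choose real orthonormal coordinates whose first $m$ axes span the columns of $s$. Each of the first $m$ coordinates is then a linear combination of the forms $x_a$ $(a\in s)$. Since $M-1<\theta N$, Lemma A1 shows that $J_N$ contains every monomial of degree $N$ whose degree in these coordinates exceeds $\omega(s)\theta N$. Summing the squared moduli of the coefficients of these monomials gives
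$$\|\Pi_{J_N}\phi_\xi\|^2\geq\mathrm{pr}\{\mathrm{Bi}(N,\pi)>\omega(s)\theta N\}\to1.$$
Fatou's lemma, (A3) and (A4) now give (A2).

Condition on $\|g\|$, apply (A2) with $\theta=b/\|g\|^2$, and average. This yields
$$\mathrm{pr}\{\|H(s)g\|^2>\omega(s)b\text{ for some }s\}\leq P\,\mathrm{pr}(|g_1|^2>b)=P\exp(-b).$$
Since $H(s)$ is real, $\|H(s)e\|^2\leq2\|H(s)g\|^2$, and the theorem follows. □

*Proof of Lemma* 1. For $A\subset s_0$, let $\Pi_A$ project onto the span of $\mu$ and the $x_a$ $(a\in A)$. This space lies within the span of $s_0$. Put $x_a^A=(I-\Pi_A)x_a$, and let $H^A(\cdot)$ denote the projections for this new design. Apply Theorem 1 to each of these $2^{K_0}$ designs.

Given $s\supset t$, take $A=t\cap s_0$. By minimality, $\mu=\sum_{a\in t}c_ax_a$ with all $c_a\neq0$. Hence $\sum_{a\in t\setminus s_0}c_ax_a^A=0$, so in the new design every member of $t\setminus s_0$ is redundant in $s\setminus A$. Also $H(s)=\Pi_A+H^A(s\setminus A)$. Therefore
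$$\mathrm{RSS}(s_0)-\mathrm{RSS}(s)=\|H(s)e\|^2-\|H(s_0)e\|^2\leq\|H^A(s\setminus A)e\|^2.$$
Since $s\setminus A$ is the disjoint union of $t\setminus s_0$ and $s\setminus t$, Theorem 1 gives (1). □

*Preliminaries.* In the remaining proofs we take $\sigma=1$; other fixed values only rescale $y$. Put $b=\log P+\log\log n$, so that the events of Theorem 1 and Lemma 1 fail with probability tending to zero. Write $G(s)=\mathrm{RSS}(s_0)-\mathrm{RSS}(s)$. Uniformly over $\nu(s)\leq K$,
$$\mathrm{BIC}_\gamma(s)-\mathrm{BIC}_\gamma(s_0)=n\log\Big\{1-\frac{G(s)}{\mathrm{RSS}(s_0)}\Big\}+\{\nu(s)-K_0\}(1+2\gamma\kappa)\log n+o(\log n). \tag{A5}$$
We have $\mathrm{RSS}(s_0)/n\to1$ in probability. So if $G(s)\leq\{a+o_p(1)\}\log n$ for a real constant $a$, the first term on the right of (A5) is at least $-\{a+o_p(1)\}\log n$. The same holds with both inequalities reversed.

Well-separated models are handled as in Chen & Chen (2008). By the Bonferroni inequality, there is a constant $C$ such that, with probability tending to one, all candidates satisfy
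$$\|H(s)e\|^2\leq C\log n,\qquad|\mu^{\mathrm T}\{I-H(s)\}e|\leq\{C\Delta_n(s)\log n\}^{1/2}.$$
On this event,
$$G(s)\leq-\Delta_n(s)+2\{C\Delta_n(s)\log n\}^{1/2}+C\log n.$$
Consider any class of candidates on which $\Delta_n(s)/\log n\to\infty$ uniformly. The preceding remark applies to it with every $a$. Hence, with probability tending to one, $s_0$ beats the whole class under any penalty of order $\log n$.

*Proof of Theorem* 2. By Condition 2 and the preliminaries, we need only consider $s\neq s_0$ with $\Delta_n(s)=0$. Condition 1 gives $\nu(s)>K_0$. Such a model contains a set $t$ that is either an alias, of type $(p,q)$ say, or $s_0$, in which case we put $p=q=0$.

Let $l=\nu(s\setminus t)$, so that $\nu(s)-K_0=p-q+l$. The bound on the exchange rate gives $p\leq2c(\rho)(p-q)$. By Lemma 1,
$$G(s)\leq(p+2l)b\leq2c(\rho)\{\nu(s)-K_0\}b.$$
Hence (A5) is at least
$$\{\nu(s)-K_0\}\{1+2\gamma\kappa-2c(\rho)\kappa+o_p(1)\}\log n,$$
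uniformly in $s$. This tends to infinity when $\gamma>c(\rho)-1/(2\kappa)$. □

*Proof of Theorem* 3. Condition 2 follows from (2). Suppose that $\mu$ is a combination of at most $K$ columns. The base vectors involved are linearly independent for large $n$, so we may equate their coefficients.

The coefficient of $w_{i,a}$ shows that the edges leaving this vertex have the same total weight as those entering it. Summing over $a$, the total weight of the edges from layer $i$ to layer $i+1$ is a number $\varphi$ that does not depend on $i$. The weight of the column $v_j$ must then be $1-p\varphi$ for $j\leq q$, and $1$ for $j>q$. So either the combination uses all of $s_0$, or $\varphi=1/p$. In the second case it omits exactly $q$ true covariates and uses at least $p$ edges. Together with (2), this proves Condition 1.

For any $a_0,\ldots,a_{p-1}$, the $p$ columns $x_{i,a_i,a_{i+1}}$ sum to $pu$. With $v_{q+1},\ldots,v_{K_0}$ they form an alias $t$ of type $(p,q)$. Thus $\rho_n=p/q$.

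(i) The span of $t$ contains $u$. By (3), it therefore contains
$$\lambda_iw_{i,a_i}-\lambda_0w_{0,a_0}=(p-1)w_{i,a_i}+w_{0,a_0}\qquad(i=1,\ldots,p-1).$$
It also contains their average, $w=\sum_{i=0}^{p-1}w_{i,a_i}$.

Choose each $a_i$ to maximize $w_{i,a}^{\mathrm T}e$. The variables $n^{-1/2}w_{i,a}^{\mathrm T}e$ are standard normal, with correlations at most $n^{-1/3}$. Comparison with equicorrelated variables (Slepian, 1962) gives
$$n^{-1/2}w_{i,a_i}^{\mathrm T}e\geq\{1+o_p(1)\}(2\log h)^{1/2}. \tag{A6}$$
Now $2\log h\sim\log P$, $\|w\|^2\sim pn$ and $\|H(s_0)e\|^2=O_p(1)$. Hence
$$G(t)\geq(w^{\mathrm T}e)^2/\|w\|^2-O_p(1)\geq\{p+o_p(1)\}\log P. \tag{A7}$$
By (A5), $t$ beats $s_0$ with probability tending to one if $(p-q)(1+2\gamma\kappa)<p\kappa$.

In the same way, adding the best column $z_l$ to $s_0$ gives $G\geq\{2+o_p(1)\}\log P$. This model beats $s_0$ if $1+2\gamma\kappa<2\kappa$. When $\gamma<c(p/q)-1/(2\kappa)$, at least one of these two inequalities holds.

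(ii) The following statements hold with probability tending to one. Since $\gamma>1-1/(2\kappa)$, Lemma 1 with $t=s_0$ shows that $s_0$ beats all its proper supersets. It also beats every model with $\Delta_n(s)>0$. By (i), the selected model $\hat s$ therefore contains an alias.

Let $s'$ be $\hat s$ with $v_1,\ldots,v_q$ removed. It still contains that alias, so its span contains $\mu$ and $u$. Let $W$ be spanned by the columns $z_l$ in $\hat s$ and by the vectors $x-u$ for the edges $x$ in $\hat s$. Let $V$ be the span of $s_0$. Then $W$ lies in the span of $s'$, and the span of $\hat s$ lies in $V+W$.

The spaces $V$ and $W$ involve disjoint sets of base vectors of bounded size, so the largest cosine between them is $o(1)$, uniformly. Hence
$$\|H(\hat s)e\|^2\leq\{1+o(1)\}\{\|H(s_0)e\|^2+\|H(s')e\|^2\}=\|H(s')e\|^2+o_p(\log n).$$
Removing a covariate reduces the penalty by at least $\log n$ for large $n$. It follows that $\hat s=s'$. □

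*Proof of Corollary* 2. Use the notation of the proof of Theorem 2, with $j=\nu(s)>K_0$. For an alias, $2q-p\leq q-1\leq K_0-1$. So in all cases
$$p+2l=2(j-K_0)+2q-p\leq\max(K_0+1,2)+2(j-K_0-1)<f_j-f_{K_0}.$$
Lemma 1 and the preliminaries then give consistency.

For the converse with $j\geq2$, apply (A7) to the design with $K_0=j-1$ and type $(j,j-1)$. For $j=1$, take $\mu=0$ and use only columns $z_l$. The best of these has $G\geq\{2+o_p(1)\}\log P$. □

*Proof of Proposition* 1. Models of size at most $K_0$ are dealt with by Condition 1 and the preliminaries. For a larger model, adjoining $\mu$ as a column cannot increase its residual sum of squares. In the notation of the proof of Lemma 1, this gives
$$G(s)\leq\|H^{\emptyset}(s)e\|^2\leq2\nu(s)b\leq2(K_0+1)\{\nu(s)-K_0\}b.$$
Consistency follows from (A5).

For the converse, take base vectors $v_1,\ldots,v_{K_0}$, $u_1,\ldots,u_{K_0}$ and $w_{i,a}$ with the inner-product bound of §4·1. Put
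$$\mu=\sum_jv_j,\qquad u_0=\mu-\sum_{i\geq1}u_i,\qquad\varepsilon=(2n^{-1}\log P)^{1/2}.$$
The true covariates are the $v_j$. The other columns are $u_i+\varepsilon w_{i,a}$, divided as evenly as possible among the groups $i=0,\ldots,K_0$.

A model $s\neq s_0$ of size at most $K_0$ misses some $v_j$ and some group $i$. Its span lies in the span of the other vectors $v_{j'}$, the other vectors $u_{i'}$, and at most $K_0$ of the vectors $w_{i',a}$. Equating coefficients shows that this space does not contain $\mu$. The argument for (2) then gives $\Delta_n(s)\geq\delta'n$, so Condition 1 holds.

Let $t$ take from each group the column with the largest $w_{i,a}^{\mathrm T}e$, and let $w$ be the sum of the corresponding vectors $w_{i,a}$. The columns of $t$ sum to $\mu+\varepsilon w$. Applying (A6) with the group size in place of $h$,
$$\mathrm{RSS}(t)\leq\|e-\varepsilon w\|^2\leq\|e\|^2-\{2(K_0+1)+o_p(1)\}\log P.$$
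Since $\mathrm{RSS}(s_0)=\|e\|^2-O_p(1)$ and $\nu(t)=K_0+1$, (A5) shows that $t$ beats $s_0$ with probability tending to one when $\gamma<K_0+1-1/(2\kappa)$. □

## REFERENCES

ALON, N. (1981). On the number of subgraphs of prescribed type of graphs with a given number of edges. *Israel J. Math.* **38**, 116–30.

BARAK, B., DVIR, Z., WIGDERSON, A. & YEHUDAYOFF, A. (2013). Fractional Sylvester–Gallai theorems. *Proc. Nat. Acad. Sci.* **110**, 19213–9.

BARVINOK, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Found. Comp. Math.* **2**, 393–412.

BEREZIN, F. A. (1972). Covariant and contravariant symbols of operators. *Math. USSR Izv.* **6**, 1117–51.

CHEN, J. & CHEN, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**, 759–71.

DVIR, Z., SARAF, S. & WIGDERSON, A. (2014). Improved rank bounds for design matrices and a new proof of Kelly's theorem. *Forum Math. Sigma* **2**, e4.

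FAN, J., SHAO, Q.-M. & ZHOU, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.* **46**, 989–1017.

GAO, M. & ARAGAM, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

GUO, Y., ZHU, Z. & FAN, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

KIM, Y., KWON, S. & CHOI, H. (2012). Consistent model selection criteria on high dimensions. *J. Mach. Learn. Res.* **13**, 1037–57.

LUO, S. & CHEN, Z. (2013). Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces. *J. Statist. Plan. Infer.* **143**, 494–504.

PROCTOR, R. A. (1982). Representations of $\mathfrak{sl}(2,\mathbb C)$ on posets and the Sperner property. *SIAM J. Alg. Disc. Meth.* **3**, 275–80.

SHEN, X., PAN, W., ZHU, Y. & ZHOU, H. (2013). On constrained and regularized high-dimensional regression. *Ann. Inst. Statist. Math.* **65**, 807–32.

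SLEPIAN, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.* **41**, 463–501.

STANLEY, R. P. (1980). Weyl groups, the hard Lefschetz theorem, and the Sperner property. *SIAM J. Alg. Disc. Meth.* **1**, 168–84.

WATANABE, J. (1987). The Dilworth number of Artinian rings and finite posets with rank function. *Adv. Stud. Pure Math.* **11**, 303–12.

ZHANG, Y., LIU, W. & YANG, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.
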